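\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{amsthm,braket}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Repeated Linear Regression by Quantum Amplitude Estimation:\\ $m$ Fits in Sequence Cost as Much as $m^2$ Fits at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum amplitude estimation fits a small linear regression to accuracy $\epsilon$ with $O(1/\epsilon)$ accesses to the data. Its proposed uses involve many regressions on one data set, chosen one after another. One classical sample can be reused for all of them. We ask how far quantum accesses can be reused, and answer the question up to logarithmic factors for every finite family of statistics: $m$ regressions requested in sequence cost as much as $m^2$ requested at once. Until it saturates, the cost is $\Gamma(m^2)/\epsilon$, where $\Gamma(n)$ is the largest factorization norm of the family on $n$ records. Thus no amortization is possible for general families while $m\le1/\epsilon$, whereas regressions on rows selected by linear rules in $D$ variables cost $m^{1-1/D}/\epsilon$. The algorithm keeps only classical data between regressions. The lower bound loses no logarithm and allows unlimited quantum memory.
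\end{abstract}

\maketitle

\section{Introduction}

Kaneko, Miyamoto, Takeda and Yoshino~\cite{Kaneko} compute regression coefficients by estimating the entries of the normal equations with quantum amplitude estimation (QAE)~\cite{BHMT}. When the number of variables and the condition number are fixed, accuracy $\epsilon$ takes $O(1/\epsilon)$ accesses to the data. This order is optimal even for one mean~\cite{NW}.

The workloads that motivate their method consist of many regressions. One is least squares Monte Carlo~\cite{LS}, which runs a regression at each exercise date. Another is an analyst who loads a data set once and then tries one preprocessing after another. Running QAE afresh for each of $m$ regressions costs about $m/\epsilon$ accesses. Classical sampling behaves differently: if the statistics needed come from a list of $M$ bounded functions, one sample of $O(\epsilon^{-2}\log M)$ rows serves every regression. It is natural to ask whether quantum accesses can be shared as well.

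If all $m$ regressions are known at the start, they can. Multivariate mean estimation then costs about $\sqrt m/\epsilon$, which is optimal in the worst case for small $\epsilon$~\cite{CHJ,Huggins}. In trial and error, however, each answer is due before the next request is made. We know of no earlier work that locates the cost of this task between $\sqrt m/\epsilon$ and $m/\epsilon$, or that says how it depends on the preprocessing allowed.

We determine that cost. Let $\F$ be the family of statistics that the regressions may use. Let $\Gamma(n)$ be its largest factorization norm on $n$ records, which agrees with its hereditary discrepancy up to logarithmic factors. Suppose that there are $m$ rounds, with $b_\tau$ regressions in round $\tau$, and put
\begin{equation}
B:=\left\lfloor\left(\sqrt{b_1}+\cdots+\sqrt{b_m}\right)^2\right\rfloor. \label{eq:B}
\end{equation}
For a data set of $N_D$ rows, the optimal number of accesses is
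\begin{equation}
\widetilde\Theta\left(\min\left\{\frac{\Gamma(B)}{\epsilon},\ n_\epsilon,\ N_D\right\}\right), \label{eq:main}
\end{equation}
where the saturation level $n_\epsilon$ is the least $n$ with $\Gamma(n)\le\epsilon n$. The schedule enters only through $B$. In particular, \emph{for every family, $m$ regressions in sequence cost as much as $m^2$ at once}. Table~\ref{tab} gives examples.

\begin{table}[b]
\caption{Accesses needed for $m$ regressions, up to logarithmic factors, for fixed $D$ and large $N_D$. Each of the two middle columns applies until it reaches $n_\epsilon$. See Sec.~\ref{sec:ex}.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccc}
Statistics & At once & In sequence & $n_\epsilon$\\ \hline
Recodings of $D$ columns & $1/\epsilon$ & $1/\epsilon$ & $1/\epsilon$\\
Half-spaces in $\R^D$ & $m^{\frac12-\frac1{2D}}/\epsilon$ & $m^{1-\frac1D}/\epsilon$ & $\epsilon^{-\frac{2D}{D+1}}$\\
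Parities & $\sqrt m/\epsilon$ & $m/\epsilon$ & $\epsilon^{-2}$
\end{tabular}
\end{ruledtabular}
\end{table}

The main difficulty is the lower bound. All rounds query the same input, so direct sum theorems for independent inputs do not apply. The algorithm may also leave its work unmeasured until it sees a request. We overcome this with an uncertainty relation on the data register, in which an access made before a request is charged much less than one made after it.

Section~\ref{sec:pre} defines the problem. Section~\ref{sec:alg} gives the algorithm and Sec.~\ref{sec:lower} the lower bound. Section~\ref{sec:app} applies both to regression and discusses earlier work, and Sec.~\ref{sec:sum} concludes. The lemmas are proved in the appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the trace norm. The \emph{factorization norm} $\gamma_2(A)$ of a real matrix is the least $\gamma$ such that $A_{ij}=\langle\ell_i,r_j\rangle$ for vectors with $\|\ell_i\|\le\gamma$ and $\|r_j\|\le1$. It satisfies~\cite{LSS}
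\begin{equation}
\gamma_2(A)=\max_{w,p}\left\|{\rm diag}(w)^{1/2}A\,{\rm diag}(p)^{1/2}\right\|_*, \label{eq:dual}
\end{equation}
where $w$ and $p$ are probability vectors.

The following facts are in~\cite{MNT}. The norm $\gamma_2$ does not increase on passing to a submatrix. It is invariant under transposition and multiplicative under Kronecker products. For matrices placed side by side,
\begin{equation}
\gamma_2([A\ A'])^2\le\gamma_2(A)^2+\gamma_2(A')^2. \label{eq:side}
\end{equation}
For a matrix with $M$ rows, $\gamma_2$ and the hereditary discrepancy agree within a factor $O(\log M)$.

\subsection{Repeated estimation on one data set}

A data set is a list $c_1,\dots,c_{N_D}$ of records from a finite set $\X$ of bit strings. For a function $f$ on $\X$, write $\bar f:=N_D^{-1}\sum_kf(c_k)$.

\begin{assumption}\label{as:oracle}
The data are accessed through the oracle
\begin{equation}
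P_c:\ket k\ket s\mapsto\ket k\ket{s\oplus c_k}.
\end{equation}
On the extra address $k=0$ it acts as the identity.
\end{assumption}

This is the record oracle of~\cite{Kaneko}. For any preprocessing of the records, two calls to $P_c$ implement the oracles for the explanatory and objective variables used there.

\begin{assumption}\label{as:dict}
A known family $\F$ of $M$ functions $\X\to[0,1]$ is given. It contains the constant $1$ and some function that takes both values $0$ and $1$.
\end{assumption}

The last condition fixes the scale. Both assumptions stand throughout. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(M/\epsilon)$.

The \emph{hull} of $\F$ consists of the sums $\sum_f\lambda_ff$ with $\sum_f|\lambda_f|\le1$. We define
\begin{equation}
\Gamma(n):=\max_{S\subseteq\X,\ |S|\le n}\gamma_2\big((f(x))_{f\in\F,\,x\in S}\big).
\end{equation}
This function is nondecreasing and $\Gamma(1)=1$. By (\ref{eq:side}), $\Gamma(kn)\le\sqrt k\,\Gamma(n)$ for positive integers $k$.

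A \emph{session} has $m$ rounds of known sizes $b_1,\dots,b_m\ge1$. In round $\tau$ an analyst requests $b_\tau$ functions from the hull of $\F$. The algorithm must output estimates of their means before it sees the next round. Requests may depend on earlier answers. The algorithm may keep any quantum state between rounds and may decide as it runs when to make its calls.

For $0<\epsilon<1/2$, let $Q$ be the least worst-case number of calls to $P_c$ that makes all answers $\epsilon$-accurate with probability at least $99\%$, for every data set and every analyst. Regression is reduced to this problem, and conversely, in Sec.~\ref{sec:reg}.

Put $\Lambda:=\sum_\tau\sqrt{b_\tau}$, so that $B=\lfloor\Lambda^2\rfloor$, and define
\begin{align}
h(T)&:=\Gamma(\min\{B,T\})/T,\\
Q^\star&:=\min\{\lceil\Gamma(B)/\epsilon\rceil,\,n_\epsilon\}.
\end{align}
Then $Q^\star$ is the least positive integer $T$ with $h(T)\le\epsilon$, and $Q^\star\le\lceil\epsilon^{-2}\rceil$. For positive integers $k$,
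\begin{equation}
h(kT)\le h(T)/\sqrt k. \label{eq:scale}
\end{equation}

\section{Sharing accesses between rounds}\label{sec:alg}

\subsection{Quantum mean estimation}

We use two published tools.

(T1) \emph{Multivariate mean estimation}~\cite[Theorem 3.4]{CHJ}. Let $g:\X\to\R^b$ be known, and let $\Sigma$ be its covariance matrix over the data. For $q\ge1$ and $\delta\le1/2$, one can estimate all coordinates of $\bar g$ within $\sqrt{\Tr\Sigma}/q$, with probability $1-\delta$, using $q\polylog(qb/\delta)$ calls.

(T2) \emph{Conversion of probabilities to phases}~\cite{GAW}, in the form of~\cite[Lemma 2.11]{CHJ}. Suppose that a unitary controlled by $\ket u$ sets a flag qubit with probability $p_u\in(0,1)$. Then $\ket u\mapsto e^{itp_u}\ket u$ can be implemented within error $\delta$ by $O(t+\log(1/\delta))$ uses of that unitary and its inverse.

\subsection{Details of the method}

We split each statistic into a main part, which is estimated once for the whole family, and a small remainder, which is estimated on request. The split depends on the data, and the first lemma finds it from a classical sample.

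\begin{lemma}\label{lem:split}
For each $n\ge1$, from $O(n\log M)$ uniformly sampled rows one can construct a partition of $\F$ into $O(\log M)$ groups $\F_j$, maps $r_j$ from $\X$ to the unit ball of $\R^n$, and decompositions
\begin{equation}
f=\langle\ell_f,r_j\rangle+g_f\qquad(f\in\F_j)
\end{equation}
with $\|\ell_f\|\le2\Gamma(n)$. With probability at least $1-1/300$, every $f\in\F$ satisfies
\begin{equation}
\overline{g_f^2}\le\sigma^2:=\big(8+18\ln(600M)\big)\frac{\Gamma(n)^2}{n}.
\end{equation}
\end{lemma}

The direction $\ell_f$ in which we need $\bar r_j$ is not known in advance. A coordinatewise error bound would lose a factor $\sqrt n$ here, so we use an estimator with independent errors.

\begin{lemma}\label{lem:frame}
Let $r$ map $\X$ to the unit ball of $\R^n$, and let $K\ge4\sqrt n$ be an integer. With $O(K\sqrt{\log K})$ calls one can produce a random vector $\hat r$ such that, for each fixed $\ell\in\R^n$,
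\begin{equation}
\Pr\big[\,|\langle\ell,\hat r-\bar r\rangle|>8\|\ell\|/K\,\big]\le1/3.
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{ap:split} and~\ref{ap:frame}.

\begin{theorem}\label{th:upper}
We have $Q\le\min\{N_D,\ Q^\star\polylog(M/\epsilon)\}$. The algorithm keeps only classical information between rounds.
\end{theorem}

\begin{proof}
Reading every row gives $Q\le N_D$. For the other bound, take an integer $K\ge1$ and set $n:=\min\{B,K\}$. Steps 1 and 2 precede the first round.

\emph{Step 1.} Apply Lemma~\ref{lem:split}.

\emph{Step 2.} For each group, run Lemma~\ref{lem:frame} with parameter $4K$ independently $O(\log M)$ times. For $f\in\F_j$, estimate $\langle\ell_f,\bar r_j\rangle$ by the median of the values $\langle\ell_f,\hat r_j\rangle$. With probability $1-1/300$, all $M$ medians have error at most $4\Gamma(n)/K$.

For a request $\sum\lambda_ff$ in the hull, take the same combination of the medians and of the remainders. The triangle inequality preserves the bounds $4\Gamma(n)/K$ and $\sigma$.

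\emph{Step 3, if $B\le K$.} In round $\tau$, apply (T1) to the $b_\tau$ remainders with
\[
q_\tau=\lceil K\sqrt{b_\tau}/\Lambda\rceil,\qquad\delta=1/(300m).
\]
Their covariance has trace at most $b_\tau\sigma^2$. The error is therefore at most $\sigma\Lambda/K\le\sigma\sqrt{2n}/K$. The guarantee holds conditionally on the past, so it covers adaptive requests. Since $m\le B\le K$, we have $\sum_\tau q_\tau\le2K$.

\emph{Step 3, if $B>K$.} Now $n=K$. Before the first round, draw $O(\log M)$ fresh samples of $4K$ rows each. Estimate $\bar g_f$ by the median of its sample averages. By Chebyshev's inequality and a union bound, all these errors are at most $\sigma/\sqrt K=\sigma\sqrt n/K$ with probability $1-1/300$. The bound again extends to the hull.

In both cases we use $K\polylog(MK)$ calls. With probability $99\%$, every answer has error $O(h(K)\sqrt{\log M})$. By (\ref{eq:scale}), this is at most $\epsilon$ for some $K=O(Q^\star\log M)$.
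\end{proof}

\subsection{Time complexity}

Theorem~\ref{th:upper} counts accesses to the data, which is the relevant cost when a record comes from an expensive simulation or a remote store. The maps $r_j$ are built from matrices with up to $M$ rows and must be evaluated coherently. We claim no corresponding saving in gates for a general family.

\section{Optimality of the method}\label{sec:lower}

\subsection{Hard requests and the effect of one call}

We regard a function on $S\subseteq\X$ as a diagonal operator on $\mathbb C^S$. For a real random vector $u$, define the seminorm
\begin{equation}
[u]:=\|\E\,uu^T\|^{1/2}=\max_{\|y\|=1}\big(\E\langle u,y\rangle^2\big)^{1/2}.
\end{equation}
The next lemma supplies the distributions of the records and the requests.

\begin{lemma}\label{lem:witness}
Let $\nu\ge1$ and $\Gamma=\Gamma(\nu)$. There are a set $S\subseteq\X$ with $|S|\le2\nu$, a nonnegative unit vector $\phi\in\R^S$, a distribution $w$ on $\F$, and vectors $v_f\in\R^S$ orthogonal to $\phi$, such that for $f\sim w$,
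\begin{align}
\E\langle fv_f,\phi\rangle&\ge\Gamma/4, \label{eq:signal}\\
[f^sv_f]&\le\Gamma^s\qquad(s=0,1,2,\dots). \label{eq:powers}
\end{align}
\end{lemma}

To describe $N$ independent records with distribution $\phi(x)^2$, we add a data register in the state $\ket\phi^{\otimes N}$ and let it control the oracle. Write $\alpha^{(k)}$ for an operator $\alpha$ acting on row $k$ of this register, and $\Pi_k$ for the projection of the address register onto $k$. For a joint state $\Psi$, the \emph{addressed-row state} is
\begin{equation}
\rho:=\sum_{k=1}^N\Tr_{\text{all but row }k}\big(\Pi_k\ket\Psi\bra\Psi\Pi_k\big).
\end{equation}
It is a positive semidefinite matrix on $\mathbb C^S$ with trace at most $1$. We write $\|u\|_\rho:=\braket{u|\rho|u}^{1/2}$.

\begin{lemma}\label{lem:progress}
Let $\alpha=\ket\psi\bra u$ with $\|\psi\|=1$. The final state $\Psi$ of any unitary query circuit run on $\ket\phi^{\otimes N}$ satisfies
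\begin{equation}
\Big\|\Big(\sum_k\alpha^{(k)}-N\braket{\phi|\alpha|\phi}\Big)\Psi\Big\|\le\sqrt N\|u\|+\sum_\rho\|u\|_\rho.
\end{equation}
Here $\rho$ runs over the addressed-row states just before and just after each call.
\end{lemma}

The last lemma separates calls made before a round is revealed from calls made afterwards.

\begin{lemma}\label{lem:batch}
Let $u_1,\dots,u_b$ be independent copies of a random vector $u\in\R^n$. Let $\rho$ be a random positive semidefinite matrix with trace at most $1$. Then
\begin{equation}
\E\frac1b\sum_j\|u_j\|_\rho\le\sqrt{\frac\pi2}\left(1+2\sqrt{\frac nb}\right)[u].
\end{equation}
If $\rho$ is independent of the $u_j$, the left side is at most $[u]$.
\end{lemma}

The proofs are in Appendices~\ref{ap:witness} to~\ref{ap:batch}.

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
There is a universal integer $C$ with the following property. Let $T\ge1$ and $N_D\ge CT$. Suppose that an algorithm makes at most $T$ calls in a session. Suppose also that, for every data set and every fixed sequence of requests from $\F$, each individual answer is $\epsilon$-accurate with probability at least $2/3$. Then
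\begin{equation}
\epsilon\ge\frac{\Gamma(\min\{B,T\})}{CT}. \label{eq:lower}
\end{equation}
Consequently $Q\ge\min\{N_D,Q^\star\}/C^2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:witness} with $\nu=\min\{B,T\}$, and write $\Gamma=\Gamma(\nu)$ and $n=|S|$. Let $N=C_0T$ for a large integer $C_0$. We first treat $N_D=N$, assume $\epsilon\le\Gamma/N$, and derive a contradiction. Draw all records independently from $\phi^2$ and all requests independently from $w$.

\emph{Step 1: a cheap round.} Count a call in round $\tau$ if it is made after the requests of that round and before their answers. Some round $\tau$ has at most $T\sqrt{b_\tau}/\Lambda$ calls in expectation. Write $b=b_\tau$. Stop this round and output zeros if it tries to make more than
\begin{equation}
q:=200^2\,T\sqrt b/\Lambda
\end{equation}
calls. Let $\omega$ be the probability of stopping, given all requests. By Markov's inequality, $\E\omega\le200^{-2}$.

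Fix the requests, defer all measurements, and pad with idle calls. The computation through round $\tau$ becomes a unitary circuit with two parts. The first has $T$ calls and does not depend on the requests of round $\tau$. The second has $\lfloor q\rfloor$ calls. Let $\Psi$ be the final state, including the data register. Since that register acts only as a control, measuring it and the outputs reproduces their joint distribution.

\emph{Step 2: an uncertainty relation.} Let $f$ be one request of round $\tau$, and let $Y$ be the workspace observable that holds its answer. Regard $\bar f$ as an observable on the data register, and set
\begin{equation}
\theta:=\frac1{2\Gamma},\quad U:=e^{iN\theta(\bar f-Y)},\quad\chi:=\braket{\Psi|U|\Psi}.
\end{equation}
We have $N\theta\epsilon\le1/2$. The accuracy guarantee therefore gives
\begin{equation}
|\chi|\ge\tfrac23\cos\tfrac12-\tfrac13-2\omega\ge\tfrac14-2\omega. \label{eq:chi}
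\end{equation}

Define the one-row operators
\[
\alpha:=\ket\phi\bra{v_f},\qquad\alpha':=e^{-i\theta f}\alpha e^{i\theta f}.
\]
Put $A:=\sum_k\alpha^{(k)}$, $A':=\sum_k\alpha'^{(k)}$ and $\zeta:=\braket{\phi|\alpha'|\phi}$. The observable $Y$ commutes with $A$, and $e^{iN\theta\bar f}=(e^{i\theta f})^{\otimes N}$. Hence $AU=UA'$, and
\[
N\zeta\chi=\braket{A^\dagger\Psi|U\Psi}-\braket{\Psi|U(A'-N\zeta)\Psi}.
\]
Moreover,
\[
AA^\dagger-A^\dagger A=\sum_k(\alpha\alpha^\dagger-\alpha^\dagger\alpha)^{(k)}\preceq N\|v_f\|^2I,
\]
so $\|A^\dagger\Psi\|\le\|A\Psi\|+\sqrt N\|v_f\|$. Now apply Lemma~\ref{lem:progress} to $\alpha$, for which $\braket{\phi|\alpha|\phi}=0$, and to $\alpha'$. We obtain
\begin{equation}
N|\zeta\chi|\le3\sqrt N\|v_f\|+\sum_\rho\big(\|v_f\|_\rho+\|e^{-i\theta f}v_f\|_\rho\big). \label{eq:key}
\end{equation}
The matrices $\rho$ are the same for all $b$ requests of the round. From now on, $\E$ averages over the requests and over the position of $f$ among these $b$.

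\emph{Step 3: the right side is small.} By the triangle inequality,
\[
\|e^{-i\theta f}v_f\|_\rho\le\|\cos(\theta f)v_f\|_\rho+\|\sin(\theta f)v_f\|_\rho.
\]
Expanding in power series and using (\ref{eq:powers}) gives
\[
[v_f]+[\cos(\theta f)v_f]+[\sin(\theta f)v_f]\le1+e^{1/2}<3.
\]
Apply Lemma~\ref{lem:batch} to these three real random vectors. Each call contributes two matrices $\rho$. A call in the first part of the circuit thus adds at most $6$ to the expectation of (\ref{eq:key}). A call in the second part adds at most $8(1+2\sqrt{n/b})$.

Since $b\le\Lambda^2$ and $n\le2\Lambda^2$, we have $q(1+2\sqrt{n/b})\le4\cdot200^2T$. Also $\E\|v_f\|\le\sqrt n\le\sqrt{2T}$. Therefore
\begin{equation}
\E|\zeta\chi|\le3\sqrt{\frac2{C_0}}+\frac{6+32\cdot200^2}{C_0}. \label{eq:small}
\end{equation}

\emph{Step 4: the left side is large.} Write $\zeta=\braket{\phi|e^{-i\theta f}|\phi}\,z$. Because $v_f\perp\phi$,
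\[
z=\braket{v_f|e^{i\theta f}|\phi}=\sum_{s\ge1}\frac{(i\theta)^s}{s!}\langle f^sv_f,\phi\rangle.
\]
The first factor of $\zeta$ has modulus between $\cos\frac12$ and $1$, since $0\le\theta f\le1/2$. By (\ref{eq:powers}), the $s$-th term of $z$ has root mean square at most $2^{-s}/s!$. Hence $\E|\zeta|^2\le(e^{1/2}-1)^2<1$. By (\ref{eq:signal}),
\[
\E\,{\rm Im}\,z\ge\tfrac18-\left(\sinh\tfrac12-\tfrac12\right)>\tfrac1{10},
\]
so $\E|\zeta|>1/12$. Combining this with (\ref{eq:chi}) and the Cauchy--Schwarz inequality,
\begin{equation}
\E|\zeta\chi|\ge\frac1{48}-2\sqrt{\E\omega^2}\ge\frac1{48}-\frac1{100}>\frac1{100}.
\end{equation}
This contradicts (\ref{eq:small}) for large $C_0$. Thus $\epsilon>\Gamma/N$ when $N_D=N$.

\emph{Step 5: larger data sets.} If $N_D\ge N$, repeat each of $N$ rows $\lfloor N_D/N\rfloor$ times and fill the remaining rows with a fixed record. One call to the small data set simulates one call to the large one. Each large mean is a known affine function of the corresponding small mean, with slope at least $1/2$. This proves (\ref{eq:lower}) with $C=2C_0$.

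Finally, $Q\ge1$ because $\epsilon<1/2$ and some $f$ takes both values $0$ and $1$. If $N_D\ge CQ$, then $h(Q)\le C\epsilon$. By (\ref{eq:scale}), $h(C^2Q)\le\epsilon$, so $Q^\star\le C^2Q$. Otherwise $Q>N_D/C$.
\end{proof}

The hard requests are independent and have a known distribution, while Theorem~\ref{th:upper} handles adaptive requests with classical memory. So neither the analyst's adaptivity nor quantum memory between rounds changes the cost by more than $\polylog(M/\epsilon)$.

\section{Application to linear regression}\label{sec:app}

\subsection{The cost of repeated regression}\label{sec:reg}

Fix $d\ge1$, $0<\lambda\le1$ and $R\ge1$. A \emph{regression request} specifies at most $d$ explanatory variables $\xi_i:\X\to[0,1]$ and an objective variable $\eta:\X\to[0,1]$. It asks for
\begin{equation}
a=W^{-1}z,\qquad W_{ij}=\overline{\xi_i\xi_j},\quad z_i=\overline{\xi_i\eta},
\end{equation}
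within $\epsilon$ in each coordinate. We require $W\succeq\lambda I$, and that the functions $\xi_i\xi_j/R$ and $\xi_i\eta/R$ lie in the hull of $\F$. Under the assumptions of~\cite{Kaneko} one can take $\lambda=c/\kappa^2$, where $c$ bounds the diagonal of $W$ from below and $\kappa$ is the condition number of the design matrix.

\begin{corollary}\label{cor:reg}
For fixed $d,\lambda,R$, the cost of answering $b_\tau$ regression requests in round $\tau=1,\dots,m$ is (\ref{eq:main}). The lower bound holds without logarithmic factors.
\end{corollary}

\begin{proof}
Regressing $f\in\F$ on the constant $1$ gives the coefficient $\bar f$, so Theorem~\ref{th:lower} applies.

For the upper bound, estimate the entries of $W$ and $z$ within $\epsilon'=\lambda^{3/2}\epsilon/(4d)$ and solve the resulting equations, as in~\cite{Kaneko}. Denote the estimates by hats. We have $\|\hat W-W\|\le d\epsilon'\le\lambda/2$. Since the fitted values are an orthogonal projection of $\eta$, we also have $\lambda\|a\|^2\le a^TWa\le\overline{\eta^2}\le1$. Thus
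\begin{align*}
\|\hat a-a\|&=\|\hat W^{-1}(\hat z-z-(\hat W-W)a)\|\\
&\le\frac2\lambda\left(\sqrt d+\frac d{\sqrt\lambda}\right)\epsilon'\le\epsilon.
\end{align*}
It suffices to run a session with $(d^2+d)b_\tau$ requests per round and accuracy $\epsilon'/R$. By (\ref{eq:side}) and (\ref{eq:scale}), these changes multiply $Q^\star$ by at most a constant.
\end{proof}

Theorem~\ref{th:upper} also supplies the derivative estimates for the QAE-based Newton's method of~\cite{Kaneko}, provided that the derivatives of the summand lie in a fixed multiple of the hull. Each update is then one adaptively chosen round.

\subsection{Examples}\label{sec:ex}

We take $b_\tau=1$, so that $B=m^2$, and assume $N_D\ge\epsilon^{-2}$.

\emph{Recoding columns.} Let $\X=\{1,\dots,L\}^D$ with $L\ge2$, and let $\F$ consist of the indicators of $\{x_i\ge s,\ x_j\ge s'\}$. A monotone map of one column into $[0,1]$ is a combination of thresholds with total absolute weight at most $2$. So is the indicator of a bin. Rescaled logarithms, clipping and one-hot encoding are therefore allowed with $R=4$.

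The $n\times n$ threshold matrix has $\gamma_2=O(\log2n)$~\cite{MNT}. Taking its Kronecker square and stacking $D^2$ blocks gives $\Gamma(n)=O(D\log^22n)$. The trial-and-error preprocessing described in~\cite{Kaneko} thus takes $\widetilde O(D/\epsilon)$ calls in total.

\emph{Selecting rows by a linear rule.} Keep the same $\X$, with fixed $D\ge2$ and $L^D\ge\epsilon^{-2}$. Let $\F$ consist of the indicators of half-spaces, so that $\log M=O(\log L)$. Half-spaces have discrepancy $O(n^{1/2-1/(2D)})$ on any $n$ points~\cite{Matousek}, and a cubical grid attains this order~\cite{Alexander,CMS}. Hence $\Gamma(n)=\widetilde\Theta(n^{1/2-1/(2D)})$ for $n\le L^D$, and the cost is
\begin{equation}
\widetilde\Theta\left(\min\left\{m^{1-1/D}/\epsilon,\ \epsilon^{-2D/(D+1)}\right\}\right).
\end{equation}
We may add the products of these indicators with a fixed list of functions into $[0,1]$, which changes $\Gamma$ by a constant factor. This covers refitting a fixed model after discarding the rows on one side of a hyperplane.

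For $D=2$ and $m=\epsilon^{-1/3}$, the cost is $\widetilde\Theta(\epsilon^{-7/6})$. Separate runs of QAE cost about $\epsilon^{-4/3}$, and so does estimating the whole family beforehand. Dividing the work between the two stages gives a polynomial gain over both.

\emph{General statistics.} Let $\X=\{0,1\}^D$ with $2^D\ge\epsilon^{-2}$, and let $\F$ contain all parities of the columns. On a subcube of size $n$ they form the matrix $(J-H)/2$, where $J$ is all ones and $H$ is a Hadamard matrix. By (\ref{eq:dual}), its factorization norm is at least $(\sqrt n-1)/2$. Theorem~\ref{th:lower} gives
\begin{equation}
Q=\Omega\left(\min\{m/\epsilon,\ 1/\epsilon^2\}\right).
\end{equation}
Here repeating the method of~\cite{Kaneko} from scratch is optimal, apart from the logarithm needed to make all answers correct together, until $m$ reaches $1/\epsilon$. Beyond that point, quantum access saves at most a factor $O(\log M)$ over one classical sample.

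\subsection{Related previous works}

The closest quantum results concern simultaneous estimation. Cornelissen, Hamoudi and Jerbi~\cite{CHJ} treat multivariate means. Huggins et al.~\cite{Huggins} and van Apeldoorn et al.~\cite{vACGN} treat lists of observables. Lemma~\ref{lem:frame} follows their use of Jordan's gradient algorithm~\cite{Jordan,GAW}, with the sine state of~\cite{BDM}; unbiased phase estimates are also central to~\cite{vACGN}. Estimating a small remainder after removing a main part is standard in quantum integration~\cite{Novak}. In our setting the mean of the main part is itself unknown, and balancing its cost against the later rounds produces $B$.

Nikolov, Tang and Ullman~\cite{NTU} introduced online $\gamma_2$ factorization and applied it to private query release; see also~\cite{NT}. Lemma~\ref{lem:split} combines a factorization of this kind with online-to-batch averaging~\cite{CCG}. We prove the form we need, but online factorization is their idea. In their setting, sequential arrival costs only logarithmic factors over the offline factorization. For quantum accesses, Theorem~\ref{th:lower} shows that it can cost a factor $\sqrt m$.

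Placing the input in superposition is due to Ambainis~\cite{Ambainis}, and tracking its departure from a product state is the idea behind Zhandry's compressed oracle~\cite{Zhandry}. Chung, Guo, Liu and Qian~\cite{CGLQ} study successive cryptographic challenges on one random oracle. Online shadow tomography~\cite{COPW} and estimation with delayed disclosure~\cite{WXL} also reveal requests late, but they count copies of a state, which do not give $1/\epsilon$ scaling.

\section{Summary}\label{sec:sum}

We determined, up to $\polylog(M/\epsilon)$, how many quantum accesses are needed for a sequence of regressions on one data set. For every family of statistics, rounds of sizes $b_1,\dots,b_m$ cost as much as one round of size $(\sum_\tau\sqrt{b_\tau})^2$. Depending on the family, the work of amplitude estimation can be shared almost completely, partly, or not at all.

We have not optimized the dependence on the number of variables or the condition number, and gate-efficient versions for particular families remain to be found. The lower bound also uses requests that cannot be predicted. In least squares Monte Carlo the rule that produces the next request is known, and it is open whether this permits a further saving.

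\appendix
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:split}}\label{ap:split}

For $H\succeq0$, let $\mathcal E(H)$ be the image of the unit ball under $H^{1/2}$. Its support function is $y\mapsto\sqrt{y^THy}$. It follows that $\mathcal E(H)$ increases with $H$, and that
\begin{equation}
\mathcal E(H+H')\subseteq\mathcal E(H)+\mathcal E(H'). \label{eq:ell}
\end{equation}

Write $\Gamma=\Gamma(n)$. We describe a stage that uses $n$ fresh rows and forms a group from at least half of the $M'$ functions not yet treated. Repeating it gives $O(\log M)$ groups, and the values of $M'$ sum to at most $2M$.

\emph{Growing an ellipsoid.} Let $F(x)\in\R^{M'}$ list the values of the remaining functions at $x$. Sample records $x_1,\dots,x_n$ and put $z_s=F(x_s)/\sqrt{M'}$. Starting from $H_0=0$, define
\[
H_s(y):=(H_{s-1}^2+yz_sz_s^T)^{1/2},\qquad H_s:=H_s(y_s),
\]
where $y_s$ is the least $y\ge0$ with $z_s\in\mathcal E(2H_s(y))$. The square root is operator monotone, so $H_s\succeq H_{s-1}$. For the same reason, $2H_s(y)\succeq z_sz_s^T$ for large $y$. The admissible values of $y$ thus form a nonempty closed set, and $y_s$ exists.

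For $y>0$, the range of $H_s(y)$ is constant and contains $z_s$. Taking the inverse on that range, for $0<y<y_s$ we have
\[
\frac{d}{dy}\Tr H_s(y)=\tfrac12z_s^TH_s(y)^{-1}z_s>1.
\]
Hence $\Tr H_n\ge\sum_sy_s$. On the other hand, $\Tr H_n$ is the trace norm of the matrix with columns $\sqrt{y_s}z_s$. By (\ref{eq:dual}), it is at most $\Gamma(\sum_sy_s)^{1/2}$. Together these give $\Tr H_n\le\Gamma^2$.

Set $V_s:=2M'H_s$. Then $F(x_s)\in\mathcal E(V_s)$, and the average diagonal entry of $V_n$ is at most $2\Gamma^2$. The new group consists of the functions with $(V_n)_{ff}\le4\Gamma^2$. It contains at least half of the $M'$ functions.

\emph{Predicting a new record.} Let $V_s^x$ be the matrix that would result if $x_s$ were $x$. By (\ref{eq:ell}), we can choose $\pi_s(x)\in\mathcal E(V_{s-1})$ such that
\[
F(x)-\pi_s(x)\in\mathcal E(V_s^x-V_{s-1}).
\]
The map $\pi_s$ depends only on $x_1,\dots,x_{s-1}$. Put $e_{s,f}(x):=(f(x)-\pi_s(x)_f)^2$. Then $e_{s,f}(x_s)\le(V_s-V_{s-1})_{ff}$, so every $f$ in the group satisfies
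\begin{equation}
\sum_se_{s,f}(x_s)\le4\Gamma^2. \label{eq:emp}
\end{equation}

Fix any remaining $f$. Let $X_s=e_{s,f}(x_s)/(9\Gamma^2)$ if $(V_{s-1})_{ff}\le4\Gamma^2$, and let $X_s=0$ otherwise. Since $1+2\Gamma\le3\Gamma$, we have $X_s\in[0,1]$. Let $\mu_s$ be its conditional mean given the earlier samples. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives
\[
\E\exp\sum_s(\mu_s/2-X_s)\le1.
\]
By Markov's inequality,
\[
\sum_s\mu_s\le2\sum_sX_s+2\ln(600M)
\]
except with probability $1/(600M)$. A union bound over all functions and stages has total failure probability at most $1/300$.

If $f$ belongs to the group, then $\mu_s=\overline{e_{s,f}}/(9\Gamma^2)$ for every $s$. With (\ref{eq:emp}), this gives $\sum_s\overline{e_{s,f}}\le n\sigma^2$.

\emph{Averaging.} The map $\pi:=n^{-1}\sum_s\pi_s$ takes values in $\mathcal E(V_n)$. Since $V_n$ has rank at most $n$, write $V_n=GG^T$ with $G\in\R^{M'\times n}$. Then $\pi(x)=Gr(x)$ for some $r(x)$ in the unit ball. For $f$ in the group, the row $\ell_f$ of $G$ has norm at most $2\Gamma$. By convexity of the square, $\overline{(f-\langle\ell_f,r\rangle)^2}\le\sigma^2$. \qed

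\subsection{Proof of Lemma~\ref{lem:frame}}\label{ap:frame}

Put $\beta_s=K^{-1/2}\cos(\pi s/(2K))$ for integers $|s|\le K$, and $\beta_s=0$ otherwise. Then $\sum\beta_s^2=1$ and $\sum\beta_s\beta_{s+1}=\cos(\pi/(2K))$. Consider the product state
\begin{equation}
\sum_{u\in\mathbb Z^n}\beta_{u_1}\cdots\beta_{u_n}e^{i\langle u,\bar r\rangle}\ket u. \label{eq:sine}
\end{equation}
Apply the covariant phase measurement to each factor. Its outcome $\hat r_j\in[-\pi,\pi)$ has density $|\sum_s\beta_se^{is(\bar r_j-\hat r_j)}|^2/(2\pi)$.

Let $e_j$ be $\hat r_j-\bar r_j$ reduced to $[-\pi,\pi)$. These errors are independent and symmetric, and
\[
\E e_j^2\le\frac{\pi^2}2\E(1-\cos e_j)=\frac{\pi^2}2\Big(1-\cos\frac\pi{2K}\Big)<\frac{6.1}{K^2}.
\]
If every $|e_j|<2$, then $e=\hat r-\bar r$, because $|\bar r_j|\le1$. This fails with probability at most $6.1n/(4K^2)<0.1$. By Chebyshev's inequality, $|\langle\ell,e\rangle|>8\|\ell\|/K$ has probability less than $0.1$. It therefore suffices to prepare (\ref{eq:sine}) within norm $0.1$, up to a global phase.

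Clip $\langle u,r(x)\rangle$ to $[-Z,Z]$, where $Z=2K\sqrt{\ln(40K)}$, and let $\psi(u)$ be the mean of the clipped value over the data. When $u$ is drawn from the squared amplitudes of (\ref{eq:sine}), Hoeffding's inequality gives
\[
\Pr[\,|\langle u,r(x)\rangle|>t\,]\le2e^{-t^2/(2K^2)}
\]
for every $x$. Integrating the tail and using Jensen's inequality,
\[
\E_u(\psi(u)-\langle u,\bar r\rangle)^2\le4K^2e^{-Z^2/(2K^2)}=1/400.
\]
Replacing the phase in (\ref{eq:sine}) by $e^{i\psi(u)}$ thus moves the state by at most $1/20$.

A uniform superposition of rows, one call to $P_c$ and a controlled rotation set a flag with probability $1/2+\psi(u)/(4Z)$. By (T2) with $t=4Z$, we obtain the phase $e^{i\psi(u)}$ within $1/20$ using $O(Z)$ calls. \qed

\subsection{Proof of Lemma~\ref{lem:witness}}\label{ap:witness}

Given $S$, $w$ and $\phi$, let $G_0$ be the matrix with rows $\sqrt{w_f}(f\phi)^T$ for $w_f>0$, and put $G=G_0(I-\phi\phi^T)$.

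If $\Gamma\ge2$, use (\ref{eq:dual}) to choose $|S|\le\nu$, $w$ and $\phi=\sqrt p$ with $\|G_0\|_*=\Gamma$. Since $\|G_0\phi\|\le1$, we get $\|G\|_*\ge\Gamma-1\ge\Gamma/2$.

If $\Gamma<2$, concentrate $w$ on a function that takes the values $0$ and $1$. Let $S$ consist of two records with these values, and let $\phi$ be uniform. Then $\|G\|_*=1/2\ge\Gamma/4$.

Let $O$ be the partial isometry in the polar decomposition of $G$. It satisfies $O\phi=0$ and $\Tr(O^TG_0)=\|G\|_*$. Define $v_f$ as the $f$-th row of $O$ divided by $\sqrt{w_f}$. Then $v_f\perp\phi$, (\ref{eq:signal}) holds, and $\E v_fv_f^T=O^TO\preceq I$.

In both cases, for $w_f>0$ and $x\in S$ we can write $f(x)=\sum_i\ell_{f,i}r_i(x)$ with $\|\ell_f\|\le\Gamma$ and $\sum_ir_i(x)^2\le1$. For any real vectors $u_f$ and $y$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E\langle fu_f,y\rangle^2&\le\Gamma^2\sum_i\E\langle u_f,r_iy\rangle^2\\
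&\le\Gamma^2[u_f]^2\sum_i\|r_iy\|^2\le\Gamma^2[u_f]^2\|y\|^2.
\end{align*}
Thus $[fu_f]\le\Gamma[u_f]$, and (\ref{eq:powers}) follows by induction. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}\label{ap:progress}

Put $\beta=\alpha-\braket{\phi|\alpha|\phi}I$ and $Z=\sum_k\beta^{(k)}$. Since $\beta\phi\perp\phi$, the vectors $\beta^{(k)}\ket\phi^{\otimes N}$ are mutually orthogonal. Each has norm at most $\|u\|$. So $\|Z\Psi\|\le\sqrt N\|u\|$ for the initial state.

Unitaries on the workspace commute with $Z$ and preserve this quantity. A call has the form $P=\Pi_0+\sum_{k\ge1}\Pi_kP_k$, where $P_k$ acts only on row $k$ and the target register. With $\tilde\alpha:=\sum_{k\ge1}\Pi_k\alpha^{(k)}$, it follows that
\[
ZP-PZ=\tilde\alpha P-P\tilde\alpha.
\]
Therefore
\[
\|ZP\Psi\|\le\|Z\Psi\|+\|\tilde\alpha P\Psi\|+\|\tilde\alpha\Psi\|.
\]
Since $\alpha^\dagger\alpha=\ket u\bra u$, the last two terms equal $\|u\|_\rho$ for the addressed-row states after and before the call. Summing over the calls proves the claim. \qed

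\subsection{Proof of Lemma~\ref{lem:batch}}\label{ap:batch}

The vectors are real, so we may replace $\rho$ by its real part. This is again positive semidefinite and has the same trace. In the independent case,
\[
\E\|u_j\|_\rho^2=\E\Tr(\rho\,\E uu^T)\le[u]^2.
\]

In general, put $Z:=\max_{\|y\|\le1}\sum_j|\langle u_j,y\rangle|$. Given $\rho$ and the $u_j$, let $g$ be a centered Gaussian vector with covariance $\rho$. Since $\E_g\|g\|\le1$,
\[
\sum_j\|u_j\|_\rho=\sqrt{\frac\pi2}\,\E_g\sum_j|\langle u_j,g\rangle|\le\sqrt{\frac\pi2}\,Z.
\]
Let $s_j$ be independent uniform signs. Symmetrization and the contraction inequality for the $1$-Lipschitz map $|\cdot|$~\cite[Lemmas 26.2 and 26.9]{SSBD} give
\begin{align*}
\E Z&\le b[u]+2\,\E\max_{\|y\|\le1}\sum_js_j|\langle u_j,y\rangle|\\
&\le b[u]+2\,\E\Big\|\sum_js_ju_j\Big\|\le(b+2\sqrt{bn})[u].
\end{align*}
The last step uses $\E\|u\|^2\le n[u]^2$. Dividing by $b$ completes the proof. \qed

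\end{document}
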